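# When Does a Conditional IQC Imply the Complete One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable rational filter with zero initial state, we determine when a conditional (soft) integral quadratic constraint implies the complete (hard) one for all weakly causally stable systems. The criterion follows from a minimax identity that needs no convexity or non-singularity assumption. In continuous time it reduces to sign conditions. For bounded causal operators in continuous time, and a strictly feasible multiplier that is not positive semidefinite at infinity, the implication holds exactly when the upper value of a quadratic game is non-positive. In discrete time, deciding the implication for strictly positive-negative multipliers is complete for the universal theory of the reals, already for the small gain multiplier. We also classify the doubly hard factorizations of strictly positive-negative multipliers.

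#### Notation and Terminology

Discrete time (DT) and continuous time (CT) are treated together. The frequency set $\Omega$ is the unit circle in DT and the imaginary axis in CT. Inequalities between functions of frequency are meant on all of $\Omega$, and $M'$ is the conjugate transpose. In DT, $\int_0^T$ is the sum over $0\le t<T$.

We write $\mathcal H$ for the real square integrable signals on $t\ge0$ (of any dimension), $\mathcal H_t$ for those that vanish before $t$, and $\|u\|_t^2=\int_0^t|u|^2$. A matrix is *stable* if it is Schur (DT) or Hurwitz (CT). A transfer matrix is *stable* if it is real rational and has a realization with a stable state matrix. A *record* of length $T\in(0,\infty)$ is a square integrable input on $[0,T)$.

## 1 Conditional and Complete IQC

An integral quadratic constraint (IQC) is usually verified on the infinite horizon [2], whereas dissipation arguments need it on every finite horizon. Megretski [1] passed from the first form to the second by a minimax theorem, under a coupling condition on the multiplier and a minimum phase condition on the quadratic form. Seiler [3] showed that J-spectral factorizations of strictly positive-negative multipliers permit this passage; see [4] for DT. Carrasco and Seiler [5] showed that they permit it for both systems of a feedback loop. Scherer and Veenman [6] obtained finite horizon constraints with a Riccati terminal cost for wider classes of multipliers. For recent uses, see [7, 8].

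These results are sufficient conditions. We ask for which quadratic forms the passage is valid. To our knowledge this has not been determined, even for the small gain multiplier. The answer differs between the two time axes, although the KYP statements of [1] transfer from DT to CT by a change of variables. Proofs are collected in the Appendix.

### 1.1 The Setup

Let $A\in\mathbb R^{n,n}$ be stable and let $(A,B)$ be controllable, with $B=[B_1,B_2]$. The input $u=(v,w)\in\mathbb R^k\times\mathbb R^q$, $k,q\ge1$, drives the filter
$$x(t+1)=Ax(t)+Bu(t)\quad\text{or}\quad \dot x=Ax+Bu .$$
Unless stated otherwise $x(0)=0$, so controllability is no restriction. A record that ends with $x(T)=0$ is a *cycle*.

Let $\sigma(x,u)$ be a real quadratic form with symmetric matrix $Q$, and put
$$S_T(u)=\int_0^T\sigma(x,u),\qquad
\Pi(\lambda)=\begin{bmatrix}(\lambda I-A)^{-1}B\\ I\end{bmatrix}'Q\begin{bmatrix}(\lambda I-A)^{-1}B\\ I\end{bmatrix}.$$
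The *multiplier* $\Pi$ has blocks $\Pi_{ij}$ conformal with $(v,w)$. We regard $\sigma$ as a factorization of $\Pi$.

A *system* $\Delta$ is a set of locally square integrable pairs $(v,w)$. Following [1], it is *weakly causally stable* if it has the following property. Whenever $u\in\Delta$, $T>0$, and $v_*\in\mathcal H$ equals $v$ on $[0,T)$, there are $u_i\in\Delta\cap\mathcal H$ equal to $u$ on $[0,T)$ with $v_i\to v_*$. Unions of such systems have the same property.

The *conditional* and *complete* IQC with bound $\kappa$ are, respectively,
$$S_\infty(u)\ge-\kappa\quad(u\in\Delta\cap\mathcal H),\qquad\qquad S_T(u)\ge-\kappa\quad(u\in\Delta,\ T<\infty).$$

- We call $\sigma$ **hard for systems** if the first implies the second for every $\kappa\ge0$ and every weakly causally stable $\Delta$.
- We call $\sigma$ **hard for operators** if this is so with $\kappa=0$ for the graph of every *operator*. By this we mean a causal finite gain map $v\mapsto w$ on $\mathcal H$, possibly nonlinear and time-varying. This is the notion of [3, 5].

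Graphs of operators are weakly causally stable, so the first property implies the second.

### 1.2 The Upper Value

Let $g_a(v,w)=\int_0^\infty\sigma$ for the initial state $x(0)=a$, and define
$$\phi_a(v)=\sup_{w\in\mathcal H}g_a(v,w),\qquad V(a)=\inf_{v\in\mathcal H}\phi_a(v).$$
The following condition will be used throughout:
$$\Pi_{22}+\epsilon\,\Pi_{21}\Pi_{12}\le0\quad\text{for some }\epsilon>0. \tag{1}$$
Put $U=V$ if (1) holds, and $U\equiv+\infty$ otherwise. Let
$$E_t(u)=S_t(u)+U(x(t))\quad(0<t<\infty),\qquad E_0=0,\qquad E_\infty=S_\infty .$$
A record is *admissible* if $U(x(t))>-\infty$ for $0\le t\le T$.

The multiplier is *strictly positive-negative* if $\Pi_{11}\ge\epsilon I$ and $\Pi_{22}\le-\epsilon I$ for some $\epsilon>0$. Then (1) holds. Moreover, by [3, 4], the upper and lower values both equal $a'Pa$, where $P$ is the unique stabilizing solution of the Riccati equation.

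Explicitly, there are matrices $C,D$, with $D$ invertible and $A-BD^{-1}C$ stable, such that
$$\sigma+\dot V=\tau:=|z_1|^2-|z_2|^2,\qquad z=(z_1,z_2)=Cx+Du\in\mathbb R^k\times\mathbb R^q. \tag{2}$$
Here $\dot V$ means $V(Ax+Bu)-V(x)$ in DT and $2x'P(Ax+Bu)$ in CT. Thus $E_t=\int_0^t\tau$. The form $\tau$ is the *J-spectral* factorization of $\Pi$.

## 2 A Minimax Theorem for Systems

The identity $\inf_v\sup_w g_a=\sup_w\inf_v g_a$ can fail, as an example in [1] shows. The next statement lets the maximizing player choose a system instead of a signal, and it holds for all data.

**Theorem 2.1.** *In DT and in CT, for every $\sigma$ and every record $u^0$ of length $T$,*
$$\sup_\Delta\ \inf_{u\in\Delta\cap\mathcal H}S_\infty(u)=\inf_{0<t\le T}E_t(u^0), \tag{3}$$
*where $\Delta$ ranges over the weakly causally stable systems that contain a continuation of $u^0$.*

The inequality "$\le$" is the continuation argument of [1, 3]. The reverse inequality says that this argument extracts everything a conditional IQC implies about a finite record. It is related to the extension theorems for norm bounded uncertainty used in model validation [9].

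**Theorem 2.2.** *In DT and in CT the following conditions are equivalent:*

*(a) $\sigma$ is hard for systems;*

*(b) every admissible record satisfies*
$$S_T(u)\ge\inf_{0\le t\le T}E_t(u). \tag{4}$$

*If $V>-\infty$ everywhere and $\Pi$ has a positive eigenvalue at some frequency, they are also equivalent to:*

*(c) every weakly causally stable system that satisfies the conditional IQC with some bound satisfies the complete IQC with some bound.*

In [1] the bound may depend on $u(0)$. This does not affect (c): a system can be split according to $u(0)$, and the counterexamples can be taken with $u(0)=0$.

## 3 Hard Factorizations

### 3.1 Hardness in Discrete Time

#### 3.1.1 A Finite Test

The condition $U\le0$ implies (4), but in DT it is not necessary. The delayed small gain form $v(t-1)^2-w(t-1)^2$ is hard, and its value $a_1^2-a_2^2$ is indefinite.

**Theorem 3.1.** *In DT, let $\Pi$ be strictly positive-negative. The following conditions are equivalent:*

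*(a) $\sigma$ is hard for systems;*

*(b) $\sigma$ is hard for operators;*

*(c) the implication in (b) holds for all linear operators;*

*(d) for every $x(0)\in\mathbb R^n$ and all $u(0),\dots,u(n)$,*
$$V(x(n+1))\le\max_{0\le t\le n+1}R_t,\qquad R_t=\sum_{s=t}^n\tau(s),\quad R_{n+1}=0 .$$

*If $A-BD^{-1}C$ is non-singular, they are equivalent to $V\le0$.*

#### 3.1.2 Complexity

The class $\forall\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a universally quantified sentence over the reals. It contains coNP.

**Theorem 3.2.** *For DT data with rational entries and a strictly positive-negative multiplier, deciding hardness (in either sense) is $\forall\mathbb R$-complete. This remains true when $k=q=1$, $\Pi\equiv\operatorname{diag}(1,-1)$, and $A$ is nilpotent.*

Thus, unless P = NP, no polynomial time test recognizes the hard finite impulse response factorizations of the small gain multiplier.

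### 3.2 Hardness in Continuous Time

#### 3.2.1 Weakly Causally Stable Systems

**Theorem 3.3.** *In CT, an arbitrary $\sigma$ is hard for systems if and only if at least one of the following holds:*

*(i) $U(x(T))\le0$ for all admissible records;*

*(ii) $S_T\ge0$ for all admissible records.*

*In particular, let $\Pi_{11}\ge0$, with $\Pi_{11}>0$ at one frequency, and let $\Pi$ have a negative eigenvalue at some frequency. Then each condition of Theorem 2.2 holds if and only if (1) holds and $V\le0$.*

The hypotheses of [1, Theorem 2.4] are one way to ensure (1) and $V\le0$. Theorem 3.3 does not require the upper and lower values to agree.

#### 3.2.2 Operators

Call $\Pi$ *strictly feasible* if
$$\begin{bmatrix}I\\K\end{bmatrix}'\Pi\begin{bmatrix}I\\K\end{bmatrix}\ge\epsilon I$$
for some stable transfer matrix $K$ and some $\epsilon>0$. Examples are multipliers with $\Pi_{11}\ge\epsilon I$ (take $K=0$) and the passivity multiplier (take $K=I$).

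**Theorem 3.4.** *In CT, let $\Pi$ be strictly feasible and let $\Pi(\infty)$ have a negative eigenvalue. The following conditions are equivalent:*

*(a) $\sigma$ is hard for operators;*

*(b) $V(a)\le0$ for all $a$.*

*If $\Pi_{22}\le0$ and (b) fails, the complete IQC is violated by a linear operator that satisfies $S_\infty(u)\ge\delta\|u\|^2$ for some $\delta>0$.*

The assumption on $\Pi(\infty)$ holds whenever the strict frequency inequality of the IQC stability theorem [2] can be satisfied.

Apply Theorem 3.4 to $\sigma+\frac{d}{dt}x'Zx$, whose upper value is $V(a)-a'Za$. It shows that $S_T+x(T)'Zx(T)\ge0$ holds for all operators with $S_\infty\ge0$ if and only if $a'Za\ge V(a)$ for all $a$. In particular, for strictly positive-negative multipliers the Riccati terminal cost of [3, 6] is the least valid one.

#### 3.2.3 A Counterexample

Strict feasibility cannot be dropped from Theorem 3.4. Let
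$$\dot x_1=v-x_1,\qquad \dot x_2=w-x_2,\qquad \sigma=2\dot x_1\dot x_2 .$$
If $a_1\ne0$, then $\dot x_1\ne0$ for every $v\in\mathcal H$, while $\dot x_2$ ranges over a dense subset of $\mathcal H$. Hence $V(a)=+\infty$.

Now continue a record of an operator, from its final state $a$, so that $x_1=a_1e^{-\alpha t}$. Finite gain gives $\|x_2\|=O(\alpha^{-1/2})$ as $\alpha\downarrow0$. The continuation contributes
$$2\alpha a_1a_2-2\alpha^2a_1\int_0^\infty e^{-\alpha t}x_2\,dt=O(\alpha).$$
So $\sigma$ is hard for operators. We do not characterize hardness for operators without strict feasibility.

### 3.3 Doubly Hard Factorizations

Call $\sigma$ *doubly hard* if it is hard for operators $v\mapsto w$ and $-\sigma$ is hard for operators $w\mapsto v$.

**Theorem 3.5.** *Let $\Pi$ be strictly positive-negative.*

*(a) In CT, $\sigma$ is doubly hard if and only if $\sigma=\tau$.*

*(b) In DT, $\sigma$ is doubly hard if and only if there are $\mu_0,\dots,\mu_{n+1}\ge0$ with sum one such that $\sigma(t)=\sum_j\mu_j\tau(t-j)$ along all trajectories. Here $\tau(t)=0$ for $t<0$.*

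The "if" part of (a) is due to Carrasco and Seiler [5]. Their definition includes a strictness margin, and the last sentence of Theorem 3.4 gives the "only if" part for that definition too.

## 4 Appendix

### 4.1 Classical Results Used

**(T1)** [10, Ch. VI]. Let $f(\xi,\eta)$ be continuous on a product of Hilbert spaces, convex in $\xi$ and concave in $\eta$. If $f(\xi_0,\eta)\to-\infty$ as $\|\eta\|\to\infty$ for some $\xi_0$, then $\inf_\xi\sup_\eta f=\max_\eta\inf_\xi f$.

**(T2)** [11]. A bounded real rational $\Phi\ge0$ on $\Omega$ equals $H'H$ for a stable $H$ with a real rational right inverse $H^+$. This inverse has no poles in the open right half plane (CT), or in $1<|\lambda|\le\infty$ (DT).

**(T3)** [12, Chs. 4, 5]. For a subspace $\mathcal X$ there are matrices $F,\Gamma$ such that the inputs that keep $x$ in $\mathcal X$ for all time, starting from zero, are those of the form $u=Fx+\Gamma\nu$ with $\nu$ free. Hence every state reached in this way can be steered back to zero within $\mathcal X$ in finite time. In CT the same holds for inputs on a finite interval.

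**(T4)** [13, 14]. If $z_1,z_2\in\mathcal H$ and $\|z_2\|_t\le\|z_1\|_t$ for all $t$, then $z_2=\Theta z_1$ for a causal linear contraction $\Theta$.

### 4.2 Minimax Theorem Proofs

#### 4.2.1 Theorem 2.1 When (1) Fails

We claim that, for every $a$, $\phi_a=+\infty$ on a dense set. Suppose instead that $\phi_a$ is finite on a ball around $v_0$. Write
$$g_a(v_0+v,w)=\alpha(v)+2p(v,w)+2h(w)-\mu(w),$$
where $h$ is linear, $p$ is the bilinear form given by $\Pi_{12}$, and $\mu$ is the quadratic form given by $-\Pi_{22}$.

Finiteness implies that $\mu\ge0$, and that $p(v,\cdot)+h$ is bounded on $\{\mu\le1\}$ for all small $v$. Hence $p(v,\cdot)$ is bounded there for every $v$. By the uniform boundedness principle, $p(v,w)^2\le c\|v\|^2\mu(w)$ for some $c>0$. Thus
$$c\|v\|^2+2p(v,w)+\mu(w)\ge0 .$$
By shift invariance this extends to two-sided signals, so
$$\begin{bmatrix}cI&\Pi_{12}\\ \Pi_{21}&-\Pi_{22}\end{bmatrix}\ge0 .$$
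A Schur complement gives (1), a contradiction.

By the claim, for every real $c$ the system $\{u\in\mathcal H:S_\infty(u)\ge c\}$ is weakly causally stable and continues every record. Both sides of (3) are therefore $+\infty$.

#### 4.2.2 A Change of Variables

Assume (1), and factor $-\Pi_{22}=H'H$ by (T2). Since $\epsilon|\Pi_{12}w|^2\le|Hw|^2$, the matrix $G=\Pi_{12}H^+$ is bounded on $\Omega$, and $\Pi_{12}=GH$. Write
$$\tilde\Pi=\begin{bmatrix}\Pi_{11}&G\\G'&-I\end{bmatrix}$$
as the sum of a stable transfer matrix and its conjugate transpose. A minimal realization of that matrix gives data as in Section 1.1, with input $(v,y)$ and multiplier $\tilde\Pi$. Tildes denote the objects built from these data. By Parseval's identity, $S_\infty(v,w)=\tilde S_\infty(v,Hw)$.

Let $\zeta$ run over the poles of $H^+$ on $\Omega$. For a large fixed $d$ put
$$\theta_i=\prod_\zeta\Big(\frac{\lambda-\zeta}{\lambda-(1-1/i)\zeta}\Big)^d\ \ \text{(DT)},\qquad
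\theta_i=\frac1{(1+\lambda/i)^{d}}\prod_\zeta\Big(\frac{\lambda-\zeta}{\lambda-\zeta+1/i}\Big)^d\ \ \text{(CT)}.$$
Both $\theta_i$ and $\theta_iH^+$ are stable. The $\theta_i$ are uniformly bounded on $\Omega$ and tend to $1$ almost everywhere. Hence $\theta_iy\to y$ in $\mathcal H$, and $H\mathcal H_t$ is dense in $\mathcal H_t$.

Maximizing the total integral over the continuations after time $t$ now gives
$$S_t(v,w)+\phi_{x(t)}(\cdot)=\tilde S_t(v,Hw)+\tilde\phi_{\tilde x(t)}(\cdot),\qquad E_t(v,w)=\tilde E_t(v,Hw). \tag{5}$$

The quadratic part of $\tilde g_a$ in $y$ is $-\|y\|^2$, so $\tilde\phi_a(v)$ is a bounded quadratic form in $(a,v)$. By (5) and controllability, $\phi_a(v)$ is finite and continuous in $v$. As a finite partial supremum of a quadratic form, it is also a quadratic form in $(a,v)$. There are two cases.

- If $\phi_0=\tilde\phi_0$ takes a negative value, then $U\equiv-\infty$.
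- Otherwise $U(0)=0$, and $U$ is a quadratic form on a subspace $\mathcal X$ and equals $-\infty$ outside it. Indeed, $U(a)$ is finite exactly when the part of $\phi_a$ linear in $v$ is bounded on $\{\phi_0\le1\}$. The same holds for $\tilde U$, with a subspace $\tilde{\mathcal X}$.

In the second case let $\mathcal B$ be the subspace of inputs $(v,y)\in\mathcal H$ that keep $\tilde x$ in $\tilde{\mathcal X}$. It is invariant under the scalar filters $\theta_i$. On $\mathcal B$, the $\tilde E_t$ are quadratic forms, bounded uniformly in $t\in[0,\infty]$.

#### 4.2.3 Continuation of a Record

The next proof follows the pattern of Parrott's proof of Nehari's theorem [15]: one step extensions, followed by a limit.

**Lemma 4.1.** *Assume (1) and $U(0)=0$. Let $T\ge0$, $(v,y^0)\in\mathcal H$, and $e=\tilde E_T(v,y^0)>-\infty$. Then some $y\in y^0+\mathcal H_T$ satisfies $\tilde E_t(v,y)\ge e$ for all $t\in[T,\infty]$.*

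**Proof.** Fix $s<t<\infty$ and $y\in\mathcal H$. For $\xi\in\mathcal H_t$ and $\eta$ supported in $[s,t)$, let
$$f(\xi,\eta)=\sup_{\hat y\in\mathcal H_t}\tilde S_\infty(v+\xi,\ y+\eta+\hat y).$$
This is a continuous quadratic function. Its quadratic part in $\xi$ is a shift of $\tilde\phi_0\ge0$, and its quadratic part in $\eta$ is $-\|\eta\|^2$. By (T1),
$$\max_\eta\tilde E_t(v,y+\eta)=\inf_\xi\sup_\eta f\ge\tilde E_s(v,y).$$
Also, by the definition of $\tilde U$,
$$\max_{\eta\in\mathcal H_s}\tilde S_\infty(v,y+\eta)\ge\tilde E_s(v,y).$$

The number $\tilde E_s$ depends only on the past of $s$. By changing $y$ on successive intervals, we see that any finitely many of the sets
$$Y_t=\{y\in y^0+\mathcal H_T:\ \tilde E_t(v,y)\ge e\},\qquad T\le t\le\infty,$$
have a common point. Each $Y_t$ is closed and convex, since $\tilde E_t(v,\cdot)$ is an infimum of continuous concave functions. The set $Y_\infty$ is bounded. Weak compactness gives a point in all of them. ∎

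Consequently, *every admissible record extends to an admissible cycle*. In CT this is (T3). In DT, $H^+$ is causal, so Lemma 4.1 and (5) give an infinite continuation that stays in $\mathcal X$, and (T3) applies again.

#### 4.2.4 Theorem 2.1 When (1) Holds

Let $\Delta$ continue $u^0$, with $S_\infty\ge c$ on $\Delta\cap\mathcal H$. Fix $t\in(0,T]$. Weak causal stability gives
$$c\le S_t(u^0)+\phi_{x(t)}(v)$$
for a dense set of $v$, and hence for all $v$ by continuity. Thus $c\le E_t(u^0)$, which proves "$\le$" in (3).

For "$\ge$", let $c$ be a real number below the right side of (3). Then $U(0)=0$. Put
$$\Delta_c=\{u\in\mathcal H:\ \inf_{0<t\le\infty}E_t(u)>c\}.$$
Take any record $u^0$, of any length $T$, with $\inf_{0<t\le T}E_t(u^0)>c$, and any $v_*\in\mathcal H$ that continues $v^0$. It suffices to find continuations $u_i\in\Delta_c$ of $u^0$ with $v_i\to v_*$. This shows both that $\Delta_c$ is weakly causally stable and that it continues the given record.

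Extend $u^0$ to an admissible cycle, and then by zero, to obtain $u^1=(v^1,w^1)$. By (5), $(v^1,Hw^1)\in\mathcal B$. Lemma 4.1 gives $y\in Hw^1+\mathcal H_T$ with
$$\inf_{0<t\le\infty}\tilde E_t(v_*,y)>c .$$
Therefore
$$(d_1,d_2)=(v_*-v^1,\ y-Hw^1)\in\mathcal B\cap\mathcal H_T .$$
Define $u_i=u^1+(\theta_id_1,\ \theta_iH^+d_2)$. These signals continue $u^0$, and
$$(v_i,Hw_i)=(v^1,Hw^1)+\theta_i(d_1,d_2)$$
lies in $\mathcal B$ and converges to $(v_*,y)$. So $E_t(u_i)\to\tilde E_t(v_*,y)$ uniformly in $t$, and $u_i\in\Delta_c$ for large $i$. ∎

#### 4.2.5 Proof of Theorem 2.2

Suppose (b) holds and $\Delta$ satisfies the conditional IQC with bound $\kappa\ge0$. By (3), its records have $E_t\ge-\kappa$. They are therefore admissible, and (4) gives $S_T\ge-\kappa$.

If (b) fails, scaling gives a record $u$ with
$$S_T(u)<-1<\inf_{0\le t\le T}E_t(u). \tag{6}$$
By (3), it belongs to a weakly causally stable system with $S_\infty\ge-1$. So (a) fails.

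Clearly (a) implies (c). Under the additional assumptions, some $u\in\mathcal H$ has $S_\infty>0$. Truncating it late and steering the small remaining state to zero gives, after scaling, a cycle $\xi$ with integral $1$. Along $\xi$ we have $E_t\ge-b$ for some $b\ge0$.

If (6) holds, form the record made of $N$ copies of $\xi$ followed by $\sqrt N\,u$. It has $E_t\ge-b$ throughout, and its total integral $N(1+S_T(u))$ tends to $-\infty$. By (3), each of these records belongs to a weakly causally stable system with conditional bound $b+1$. The union of these systems violates (c). ∎

### 4.3 Realization by Linear Operators

**Lemma 4.2.** *Let $\Pi$ be strictly positive-negative. A record with $E_t\ge0$ for all $t\le T$ is produced by a linear operator that satisfies $S_\infty\ge0$.*

**Proof.** Let $\Psi$ be the transfer matrix from $u$ to $z$ in (2). Apply (T4) to the truncations of $z_1,z_2$ at $T$. This gives a causal linear contraction $\Theta$ with $z_2=\Theta z_1$ on $[0,T)$.

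For every $w\in\mathcal H$ and every $t\le\infty$,
$$\|\Psi_{12}w\|_t^2-\|\Psi_{22}w\|_t^2=E_t(0,w)\le\sup_{\hat w\in\mathcal H_t}S_\infty(0,w+\hat w)\le-\epsilon\|w\|_t^2 .$$
Hence the square matrix $\Psi_{22}$ has a stable inverse, and $\|\Psi_{12}\Psi_{22}^{-1}\|<1$. By a Neumann series,
$$(\Psi_{22}-\Theta\Psi_{12})^{-1}(\Theta\Psi_{11}-\Psi_{21})$$
is a bounded causal linear map. Its graph is given by $z_2=\Theta z_1$. So it satisfies $S_\infty\ge0$ and reproduces the record. ∎

We will also use the following observation. If $\Pi_{11}\ge\epsilon I$, then $E_t\ge0$ along every record with $w=0$. A dimension count gives a non-zero cycle with $w=0$, and its integral is positive. We write $\xi_0$ for such a cycle, scaled to have integral $1$.

### 4.4 Proofs in Discrete Time

#### 4.4.1 Proof of Theorem 3.1

The implications (a)⇒(b)⇒(c) are immediate. If (a) fails, take a record as in (6) and put $\xi_0$ in front of it. The result has $E_t\ge0$ throughout and a negative total integral. By Lemma 4.2, (c) fails.

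By (2), inequality (4) reads
$$V(x(T))\le\max_{0\le t\le T}\sum_{s=t}^{T-1}\tau(s). \tag{7}$$
Condition (d) implies (7): pad the record with initial zeros and look at its last $n+1$ steps.

Conversely, suppose (d) fails. Reach the offending initial state from zero, and append the offending inputs. Since $D$ is invertible, $z$ can serve as the input. As $(n+1)q>n$, there is a cycle supported in the last $n+1$ steps with $z_1=0$ and $z_2\ne0$. Let $s_*$ be the last time at which its $z_2$ is non-zero.

Add $\rho$ times this cycle to the record. This changes neither the final state nor the sums in (7) with $t>s_*$. The other sums tend to $-\infty$ as $\rho\to\infty$. So (7) fails.

Finally, $V\le0$ implies (d). If $A-BD^{-1}C$ is non-singular, the choice $z=0$ allows an arbitrary $x(n+1)$, so (d) implies $V\le0$. ∎

#### 4.4.2 Proof of Theorem 3.2

Failure of hardness is expressed by an existential sentence of polynomial size. It asserts the existence of:

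- matrices $P,C,D,D^{-1}$ that satisfy (2) with $V(a)=a'Pa$;
- a Lyapunov certificate of stability of $A-BD^{-1}C$;
- a trajectory that violates (d).

Uniqueness of the stabilizing solution identifies $P$. So hardness is in $\forall\mathbb R$.

For the lower bound we use a theorem of Mnëv [16]; see also [17]. It is $\exists\mathbb R$-complete to decide whether points can be placed in the plane with prescribed non-zero orientations of all triples. Each orientation condition has the form $\alpha\beta-\gamma\delta>0$, with entries linear in the vector $\xi$ of coordinates. Since
$$4(\alpha\beta-\gamma\delta)=(\alpha+\beta)^2+(\gamma-\delta)^2-(\alpha-\beta)^2-(\gamma+\delta)^2,$$
the problem takes the form
$$\exists\,\xi:\quad |L_i\xi|>|M_i\xi|\quad(i=1,\dots,m), \tag{8}$$
where $L_i,M_i$ are integer matrices with two rows.

**The construction.** Put $N=3m$. Let $x\in\mathbb R^{8N}$ store the last $4N$ values of the scalar inputs $v,w$, so that $A$ is nilpotent. Divide this window, in chronological order, into $N$ blocks of four steps. Let $p_j,r_j\in\mathbb R^4$ be the values of $v$ and $w$ in block $j$, and set
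$$J_j(x)=\sum_{l>j}\big(|p_l|^2-|r_l|^2\big),\qquad j=0,\dots,N .$$

Let $\mathcal L$ be the subspace of states for which, for some real $\xi,h,a_i,b_i,c_i$,
$$\begin{aligned}
p_{3i-2}&=(a_i,0,0,0),& r_{3i-2}&=(0,0,M_i\xi),\\
p_{3i-1}&=(a_i+h,b_i,0,0),& r_{3i-1}&=(0,0,L_i\xi),\\
p_{3i}&=(a_i-h,c_i,0,0),& r_{3i}&=(0,0,L_i\xi).
\end{aligned}$$
The number $h$ is a linear function on $\mathcal L$. With $\pi$ the orthogonal projection onto $\mathcal L$, define
$$W(x)=\frac1{N+1}\Big(\sum_{j=0}^NJ_j(x)+\frac{h(\pi x)^2}8-2|x-\pi x|^2\Big),$$
$$\sigma=v^2-w^2+W(x)-W(Ax+Bu).$$
These data are rational and computable in polynomial time. We have $g_a=W(a)+\|v\|^2-\|w\|^2$. Hence $\Pi=\operatorname{diag}(1,-1)$, $V=W$, and $\tau=v^2-w^2$.

**Suppose (8) is solvable.** Take
$$h=\min_i(|L_i\xi|-|M_i\xi|)>0,\qquad a_i=|M_i\xi| .$$
Since $|a_i\pm h|\le|L_i\xi|$, we can choose $b_i,c_i$ so that $|p_j|=|r_j|$ for all $j$. In the resulting record of length $4N$ every block sums to zero, and within each block $v$ acts before $w$. So all sums in (7) are non-positive. But $V(x)=h^2/(8N+8)>0$, and $\sigma$ is not hard.

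**Suppose (8) is not solvable.** Given any $x$, let $\xi,h,a_i$ be parameters of $\pi x$. Let $\beta=\max_j\big||p_j|-|r_j|\big|$, evaluated at $\pi x$. Some $i$ has $|L_i\xi|\le|M_i\xi|$, and then
$$|a_i|+|h|\le|L_i\xi|+\beta\le|M_i\xi|+\beta\le|a_i|+2\beta .$$
Thus $|h|\le2\beta$.

Let $\mu=\max_j|J_{j-1}(x)-J_j(x)|$. Since $(|p|-|r|)^2\le\big||p|^2-|r|^2\big|$, we have
$$\beta\le\sqrt\mu+\sqrt2\,|x-\pi x|,\qquad\text{so}\qquad h^2\le8\mu+16|x-\pi x|^2 .$$
Because $\mu\le\max_jJ_j-\min_jJ_j$, it follows that
$$V(x)\le\frac{\sum_jJ_j+\mu}{N+1}\le\max_jJ_j .$$
Each $J_j(x(T))$ is one of the sums in (7). So $\sigma$ is hard. ∎

### 4.5 Proofs in Continuous Time

In CT, a short input can lower the integral by a prescribed amount while hardly moving the state. The next lemma makes this precise.

**Lemma 4.3.** *Let $W$ be a quadratic form, $F_t=S_t+W(x(t))$, $u$ a record of length $T$, and $\eta>0$. Suppose that for every $\delta\in(0,T)$ there is a weakly null sequence $d_i$, supported in $[T-\delta,T]$, with*
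$$\sigma(0,d_i(t))\le0,\qquad\int_0^T\sigma(0,d_i)=-1 .$$
*Then for suitable $\delta$ and $\rho$ the records $u_i=u+\rho d_i$ satisfy*
$$\limsup_i\big[F_T(u_i)-\min_{0\le t\le T}F_t(u_i)\big]\le\eta,$$
*and their final states converge to that of $u$.*

**Proof.** Choose $\delta$ so that $|F_t(u)-F_T(u)|\le\eta$ on $[T-\delta,T]$, and let $\rho^2=F_T(u)-\min_tF_t(u)$. By compactness, the state response to $d_i$ tends to zero uniformly on $[0,T]$. So does $\int_0^tf'd_i$, for each square integrable $f$. Hence, uniformly in $t$,
$$F_t(u_i)=F_t(u)+\rho^2\int_0^t\sigma(0,d_i)+o(1).$$
The integral is $0$ for $t\le T-\delta$, is never below $-1$, and equals $-1$ at $T$. The claim follows. ∎

#### 4.5.1 Proof of Theorem 3.3

Each of (i) and (ii) implies (4). Conversely, assume (4). If $E_t\ge0$ along all admissible records, then (4) is (ii). This covers the cases where (1) fails or $U\equiv-\infty$.

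We may therefore assume that (1) holds, that $U(0)=0$, and that some admissible record has $E_t<0$. We prove (i).

Extend that record to an admissible cycle $(v,w)$, followed by zero. Lemma 4.1 with $T=0$ gives $y$ with $\tilde E_t(v,y)\ge0$ for all $t$. Thus $(0,y-Hw)$ is a non-zero element of $\mathcal B$. Put $\hat w=\theta_1H^+(y-Hw)$. By (5), the input $(0,\hat w)$ keeps $x$ in $\mathcal X$, and $H\hat w\ne0$.

Apply (T3) to $(A,B_2)$ and append a realization of $H$. This gives a linear system with free input $\nu$ that generates the admissible inputs $(0,w)$, together with $x$ and $Hw$. Its transfer matrix from $\nu$ to $Hw$ has a non-zero column.

Drive the corresponding component of $\nu$ by $\chi(d/dt)\psi$, where $\chi$ is the characteristic polynomial of this system and $\psi$ is smooth with compact support. All signals are then derivatives of $\psi$ combined linearly, so they are supported in the support of $\psi$. The map $\psi\mapsto Hw$ is injective. By orthogonalization, every interval therefore supports admissible cycles $(0,w_i)$ for which the $Hw_i$ are orthonormal and supported in the same interval.

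Now suppose that an admissible record $u$ ends at a state $a$ with $U(a)>0$. Apply Lemma 4.3 to the tilde data and the record $(v,Hw)$. Take $d_i=(0,Hw_i)$, $\eta=U(a)/2$, and for $W$ any quadratic form that agrees with $\tilde U$ on $\tilde{\mathcal X}$. The hypothesis of the lemma holds because $\tilde\Pi_{22}(\infty)=-I$.

The records $u_i=u+\rho(0,w_i)$ are admissible and end at $a$. By (5), for large $i$,
$$S_T(u_i)=E_T(u_i)-U(a)<\min_{0\le t\le T}E_t(u_i).$$
This contradicts (4) and proves (i).

For the last assertion, apply [1, Theorem 1.5] to $(A,B_1)$ and $\sigma(x,v,0)$. It gives $\inf_vg_a(v,0)>-\infty$ for every $a$. Hence $V>-\infty$, all records are admissible, and the additional assumptions of Theorem 2.2 hold. The negative eigenvalue rules out (ii). By controllability, (i) says that (1) holds and $V\le0$. ∎

#### 4.5.2 Proof of Theorem 3.4

An operator with $S_\infty\ge0$ satisfies $S_T+\phi_{x(T)}(v)\ge0$ for every continuation $v$. Hence $S_T+V(x(T))\ge0$, and (b) implies (a), as in [3].

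For the converse, substitute $w=Kv+\hat w$ and adjoin the state of $K$, keeping the reachable part. This is a bijection on operators. It leaves $V$ and $\Pi_{22}$ unchanged, and changes $\Pi(\infty)$ by a congruence. So we may assume $\Pi_{11}\ge\epsilon I$. Suppose that (b) fails.

**Case $\Pi_{22}\le0$.** For $0<\delta<\epsilon$, the form $\sigma^\delta=\sigma-\delta|u|^2$ has a strictly positive-negative multiplier. Its value $V^\delta$ increases as $\delta$ decreases.

By (T1) applied to $-g_a$, we have $V(a)=\sup_w\inf_vg_a$. For fixed $w$, strong convexity gives $\inf_v(g_a-\delta\|u\|^2)\to\inf_vg_a$. Hence $V^\delta\uparrow V$. Choose $\delta_0$ and $a$ such that $W=V^{\delta_0}$ has $W(a)>0$.

Choose $e$ with $e'\Pi(\infty)e=-1$. Apply Lemma 4.3 to a record that ends at $a$, with $\eta=W(a)/2$ and $d_i=\sqrt i\,e\,\mathbf 1_{[T-1/i,T)}$. After scaling, we obtain a record $u$ with
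$$S_T(u)<-1<\min_tF_t(u).$$

Put $\xi_0$ in front of $u$. The total integral of $\sigma$ is negative. Along $\xi_0$ we have $E^\delta\ge0$. Afterwards, for small $\delta\le\delta_0$,
$$E^\delta\ge1+\min_tF_t(u)-\delta(\|\xi_0\|^2+\|u\|^2)>0 .$$
Lemma 4.2, applied to $\sigma^\delta$, gives a linear operator that produces this record and satisfies $S_\infty\ge\delta\|u\|^2$.

**Case $\Pi_{22}\not\le0$.** Since $\Pi(\infty)$ has a negative eigenvalue, some record has integral below $-1$. Put $\xi_0$ in front of it. This gives a record $(v^0,w^0)$ of length $T$ with $S_T<0$. Let $t_0$ be the length of $\xi_0$.

Continue $w^0$ by a sinusoid on which $\Pi_{22}$ is positive, and call the result $\bar w$. Choose $c$ with $g_a(v,0)\ge-c|a|^2$ for all $a,v$. Define an operator as follows.

- If $v\ne v^0$ on $[0,t_0)$, the output is zero.
- Otherwise the output is $\bar w$ until the first time $t_*\ge T$ at which $S_t(v,\bar w)\ge c|x(t)|^2$, and zero afterwards.

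This map is causal, because $\bar w=0$ on $[0,t_0)$. The response to the sinusoid is bounded, so there are positive constants $\alpha,c_1,c_2$ with
$$S_t(v,\bar w)-c|x(t)|^2\ge\alpha t-c_1\big(1+\|v\|^2+\sqrt t\,\|v\|\big)\ge\alpha t/2-c_2(1+\|v\|^2).$$
Hence $t_*$ and the output energy are $O(1+\|v\|^2)$. A non-zero output requires $\|v\|\ge\|\xi_0\|>0$, so the gain is finite.

The choice of $c$ and the inequality $\Pi_{11}\ge0$ give $S_\infty\ge0$ for every input. The operator produces the record with $S_T<0$, so (a) fails. ∎

### 4.6 Proof of Theorem 3.5

Replacing $\sigma$ by $-\sigma$ and exchanging $v$ and $w$ replaces $V$ by $-V$ and $\tau$ by $-\tau$. In CT, Theorem 3.4 therefore shows that $\sigma$ is doubly hard exactly when $V=0$. By (2), this means $\sigma=\tau$.

In DT, Theorem 3.1 shows that $\sigma$ is doubly hard exactly when
$$\min_tR_t\le V(x(n+1))\le\max_tR_t . \tag{9}$$
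Assume (9), and regard $V(x(n+1))$ as a quadratic form in the independent variables $x(0),z(0),\dots,z(n)$. It vanishes whenever every $z(s)$ lies in the cone $|z_1|=|z_2|$. This cone is symmetric and spans the space. So the form has no terms in $x(0)$ and no cross terms between different times.

A quadratic form that vanishes on the cone is a multiple of $|z_1|^2-|z_2|^2$. Hence $V(x(n+1))$ is a linear function of $\tau(0),\dots,\tau(n)$, and thus of $R_0,\dots,R_n$.

These numbers take arbitrary real values, and $R_{n+1}=0$. So (9) forces $V(x(n+1))$ to be a fixed convex combination of $R_0,\dots,R_{n+1}$. With $E_t=0$ for $t\le0$, this gives
$$S_T=E_T-V(x(T))=\sum_{j=0}^{n+1}\mu_jE_{T-j},$$
which is the stated identity in summed form. Conversely, this identity places $S_T$ between $\min_tE_t$ and $\max_tE_t$. So (4) holds for both $\sigma$ and $-\sigma$. ∎
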